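# Sharp Width Thresholds for Rashomon Set Exploration with Bernoulli Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive multiplicity, the disagreement among almost equally accurate models, can be estimated cheaply by applying dropout to one trained model and keeping the copies that remain in the Rashomon set. We ask how far this estimate can be improved by better dropout rates, more draws, or exhaustive search over masks. We give the exact asymptotic answer for the minimum-norm interpolator of $n$ fixed binary labels on $d\ge2n$ independent Gaussian features, under squared loss with tolerance $\epsilon\to0$ and $n\epsilon\ge1$. All $2^d$ Bernoulli masks together recover the fraction
$$\sqrt{\max\{0,\,1-(d_*/d)^6\}},\qquad d_*\approx0.133\,n\,\epsilon^{-1/6}\log(1/\epsilon),$$
of the viable prediction range of a training sample. At $\epsilon=2/n$ the true ambiguity is one, yet no mask in the Rashomon set changes any decision until $d\approx0.133\,n^{7/6}\log n$. Local search over masks needs width of order $n\epsilon^{-1/4}$, whereas rescaling the retained weights lowers the threshold to $\frac12n\log_2(1/\epsilon)$. We also prove a related bound for least squares with any full-rank design and Gaussian label noise. Finally, we extend the width lower bound, up to logarithmic factors, to random-feature networks with centered Lipschitz activations on orthonormal inputs.

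## 1 Introduction

A learning problem often admits many models of nearly optimal loss, which Breiman (2001) called the Rashomon effect. These models form the Rashomon set (Semenova et al., 2022). When they disagree about an individual, the outcome for that individual depends on an arbitrary choice of model. This is known as *predictive multiplicity* (Marx et al., 2020).

Measuring it requires access to the Rashomon set, and re-training many models is expensive. Hsu et al. (2024) proposed applying dropout to a single trained model instead. They give conditions on the dropout rate under which the resulting models are likely to belong to the Rashomon set, and the method has since been used as a measurement tool (Baltz et al., 2026).

Membership makes the estimate a valid lower bound on multiplicity, but does not say how close it is to the truth. Hsu et al. observe that adversarial weight perturbation finds more multiplicity, and they suggest non-uniform dropout rates as a way to explore better. It is therefore natural to ask whether the gap disappears with better rates and more draws.

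In this paper, we determine the limit of all such improvements to Bernoulli dropout in a basic over-parameterized model: minimum-norm interpolation with Gaussian features and a small loss tolerance. We allow every mask to be examined. Even then, a vanishing fraction of the prediction range is recovered below an explicit critical width, and above that width the fraction follows an exact curve. Two further thresholds describe local search and rescaled dropout.

The obstruction comes from training. Every weight of a minimum-norm solution pushes the predictions toward the labels, so the effects of dropped weights cannot cancel in that direction. This forces polynomial over-parameterization, in contrast with the logarithmic factors known for pruning untrained networks (Pensia et al., 2020). To our knowledge, these are the first sharp limits on what dropout masks can recover from a Rashomon set.

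All proofs are given in the Appendix.

## 2 Background and related work

We consider a data matrix $X\in\mathbb R^{n\times d}$ with rows $x_i$, labels $y\in\mathbb R^n$, and the mean square error $L(w)=\frac1n\|Xw-y\|^2$. Unmarked norms are Euclidean or operator norms, $e_i$ is a standard basis vector, and $\circ$ is the entrywise product. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants, and "with high probability" means with probability tending to one.

**The Rashomon set.** Given a minimizer $w^*$ and a tolerance $\epsilon>0$, the Rashomon set is
$$\mathcal R=\{w: L(w)\le L(w^*)+\epsilon\}.$$

**Measuring predictive multiplicity.** For $\mathcal F\subseteq\mathcal R$, the *viable prediction range* of an input $x$ is
$$\mathrm{VPR}_{\mathcal F}(x)=\sup_{w\in\mathcal F}x^\top w-\inf_{w\in\mathcal F}x^\top w$$
(Watson-Daniels et al., 2023). For labels in $\{\pm1\}$, the *ambiguity* of $\mathcal F$ is the fraction of samples on which some model in $\mathcal F$ differs in sign from $w^*$ (Marx et al., 2020).

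**Exploring models in the Rashomon set.** Adversarial weight perturbation (Hsu and Calmon, 2022) optimizes the weights separately for each sample. Dropout (Hsu et al., 2024) avoids optimization, and its existing guarantees concern loss deviation and Monte Carlo error. Fox et al. (2026) use the Hessian ellipsoid to study sparse models in the Rashomon set, and Chang et al. (2021) analyze the risk of pruned minimum-norm solutions. We ask how much of the set is covered when weights can only be kept or deleted.

**Pruning and random subset sums.** Choosing a mask is a subset-sum problem in $n$ dimensions. For independent random summands, $\mathrm{poly}(n)\,\mathrm{polylog}(1/\epsilon)$ vectors suffice to approximate targets (Becchetti et al., 2022; Borst et al., 2023). Ferré et al. (2026) prove an exponential gap between neuron and weight pruning in untrained networks. These results do not apply here, since each trained weight depends on all of the features.

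Several ingredients of our proofs have precedents:

- Repairing a solution with variables that are cheap to change goes back to Dyer and Frieze (1989).
- Moment methods give thresholds for Gaussian vector balancing (Turner et al., 2020) and gaps in the solution space of binary regression (Gamarnik and Zadik, 2022).
- Our steering step adapts the iteration of Lyubarskii and Vershynin (2010).
- Conditioning on an iteration before taking second moments follows Bolthausen (2014) and Ding and Sun (2019).

## 3 Limits of exploring the Rashomon set with dropout

### 3.1 Formulation of dropout techniques

For $S\subseteq[d]$, let $w_S$ agree with $w^*$ on $S$ and vanish elsewhere. Bernoulli dropout, as formulated by Hsu et al. (2024), returns $w^*-w_S$ for a random set $S$. We study
$$\mathcal M=\{w^*-w_S:S\subseteq[d]\}\cap\mathcal R .$$
Every empirical Rashomon set built by Bernoulli dropout is contained in $\mathcal M$. An upper bound for $\mathcal M$ therefore holds for any number of draws and any rates, including rates that depend on the weight, the data, or earlier draws.

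### 3.2 Least squares with an arbitrary design

We begin with a bound that needs no assumption on the design beyond its rank.

**Proposition 1.** *Let $X$ have rank $d$, let the labels be independent Gaussians with arbitrary means and variance $\tau^2$, and let $w^*$ be the least squares solution. For an independent test input $x\sim N(0,X^\top X/n)$,*
$$\mathbb E\,\mathrm{VPR}_{\mathcal M}(x)\le\sqrt6\left(\frac{n\epsilon}{\tau^2d}\right)^{1/6}\mathbb E\,\mathrm{VPR}_{\mathcal R}(x).$$

Thus exhaustive search recovers a vanishing fraction of the range when $\epsilon$ is small compared with $\tau^2d/n$. One might hope that over-parameterization repairs this, since it supplies many more masks. We next determine how much is needed.

### 3.3 Over-parameterized linear models

In this subsection, $X$ has independent $N(0,1)$ entries, $y\in\{\pm1\}^n$ is fixed, and
$$w^*=X^\top(XX^\top)^{-1}y .$$
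This is the limit of ridge regression as the penalty vanishes. We consider sequences with
$$n\to\infty,\qquad\epsilon\to0,\qquad n\epsilon\ge1,\qquad d\ge2n, \tag{1}$$
and write $\gamma=d/n$ and $\ell=\log(1/\epsilon)$.

The prediction vectors of $\mathcal R$ fill the ball of radius $\sqrt{n\epsilon}$ around $y$, so $\mathrm{VPR}_{\mathcal R}(x_i)=2\sqrt{n\epsilon}$. The fraction recovered by a family $\mathcal F$ is
$$\rho_i(\mathcal F)=\frac{\mathrm{VPR}_{\mathcal F}(x_i)}{2\sqrt{n\epsilon}} .$$
Define
$$\eta=\sum_{k\ge1}\frac{(-1)^{k-1}}{k^{3/2}}\approx0.765,\qquad d_*=\frac{n\log(1/\epsilon)}{9\,\eta^{2/3}\,\epsilon^{1/6}} .$$
The following is our main result.

**Proposition 2.** *Assume (1) and $d/d_*\to\beta\in[0,\infty]$. For each sample $i$, in probability,*
$$\rho_i(\mathcal M)\longrightarrow\begin{cases}0,&\beta\le1,\\ \sqrt{1-\beta^{-6}},&\beta>1.\end{cases}$$
*If $\beta<1$, then with high probability $\max_i\rho_i(\mathcal M)\le C\epsilon^{1/6}\gamma^{2/3}$.*

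The formula has the following explanation. Suppose that the dropped weights carry a share $q$ of $\|w^*\|^2$.

1. The predictions shrink by about $qy$, which costs $q^2$ in loss. Hence $q$ is at most about $\sqrt\epsilon$.
2. There are about $\exp(\frac32\eta^{2/3}dq^{1/3})$ such masks.
3. Each mask also adds noise of variance about $q/\gamma$ to every prediction. This noise fits within the tolerance with probability roughly $(\epsilon\gamma/q)^{n/2}$, which is $e^{-n\ell/6}$ to leading order near the threshold.

Balancing the last two quantities gives $q=\sqrt\epsilon\,(d_*/d)^3$. Only the remaining budget $\epsilon-q^2$ can be spent on moving an individual prediction.

The useful masks may be hard to reach. Let $\mathcal M^{\rm loc}$ contain the models connected to $w^*$ by a path in $\mathcal M$ whose steps each change at most $n^{1/3}$ weights.

**Proposition 3.** *Assume (1).*

*(i) If $d/(n\epsilon^{-1/4})\to0$, then with high probability $\max_i\rho_i(\mathcal M^{\rm loc})\le C\epsilon^{1/6}\gamma^{2/3}\to0$.*

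*(ii) If $d/(n\epsilon^{-1/4})\to\infty$, then $\rho_i(\mathcal M^{\rm loc})\to1$ in probability for each $i$.*

For $d_*\ll d\ll n\epsilon^{-1/4}$, the masks therefore recover almost the whole range, while a search that starts at $w^*$ and takes such steps inside the Rashomon set recovers almost none of it.

Many implementations divide the retained weights by $1-p$, where $p$ is the dropout rate. Allowing every rate gives
$$\mathcal M^{\rm sc}=\{s(w^*-w_S):S\subseteq[d],\ s\ge1\}\cap\mathcal R .$$

**Proposition 4.** *Assume (1) and $d/(\frac12n\log_2(1/\epsilon))\to\beta\in[0,\infty]$. If $\beta<1$, then $\max_i\rho_i(\mathcal M^{\rm sc})\to0$ in probability. If $\beta>1$, then $\rho_i(\mathcal M^{\rm sc})\to1$ in probability for each $i$.*

One free scalar thus restores the logarithmic scale familiar from subset sums. This identifies shrinkage as the source of the polynomial factor in Proposition 2.

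### 3.4 Extension to feed-forward neural networks

Let $\Phi\in\mathbb R^{n\times d}$ hold the activations of the last hidden layer of a network, and let $y\in\{\pm1\}^n$. We take output weights $w^*=\Phi^\top(\Phi\Phi^\top)^{-1}y$ and apply dropout to this layer. The true range is again $2\sqrt{n\epsilon}$, whether or not the earlier layers may vary. Let $P_S$ be the orthogonal projection onto the span of the columns of $\Phi$ indexed by $S$.

**Proposition 5.** *(i) Suppose that $\Phi\Phi^\top\succeq\lambda I$ with $\lambda>0$, and that the $k$ smallest values of $(w_j^*)^2$ sum to more than $n\sqrt\epsilon/\lambda$. Then every model in $\mathcal M$ drops fewer than $k$ neurons, and*
$$\rho_i(\mathcal M)\le\max_{|S|<k}\|P_Se_i\| .$$

*(ii) Consider one hidden layer with frozen independent $N(0,1)$ weights, orthonormal inputs, and fixed labels. Let the activation $\phi$ be Lipschitz and non-constant, with $\mathbb E\phi(g)=0$ for $g\sim N(0,1)$. There is a constant $C_\phi$ such that, under (1) and*
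$$C_\phi\,n\le d\le\frac{n\,\epsilon^{-1/6}}{\log^2(1/\epsilon)},$$
*we have $\max_i\rho_i(\mathcal M)\to0$ in probability.*

Part (i) is deterministic and applies at any depth. Part (ii) covers tanh and the centered ReLU, and shows that the lower bound with exponent $1/6$ is not special to Gaussian features.

## 4 Measuring predictive multiplicity with dropout models

We now turn from scores to decisions. Changing one decision of an interpolating model costs $1/n$ in loss, so we take $\epsilon=2/n$.

**Proposition 6.** *In the setting of Section 3.3 with $\epsilon=2/n$, the ambiguity of $\mathcal R$ is $1$. For each family in the table and each fixed $a>0$, the ambiguity equals $0$ with high probability in the middle column, and tends to $1$ in probability in the last column.*

| Family | Ambiguity $0$ | Ambiguity $\to1$ |
|---|---|---|
| $\mathcal M^{\rm sc}$ | $d\le\frac{1-a}2\,n\log_2n$ | $d\ge\frac{1+a}2\,n\log_2n$ |
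| $\mathcal M$ | $d\le\frac{1-a}{9\eta^{2/3}}\,n^{7/6}\log n$ | $d\ge\frac{1+a}{9\eta^{2/3}}\,n^{7/6}\log n$ |
| $\mathcal M^{\rm loc}$ | $d/n^{5/4}\to0$ | $d/n^{5/4}\to\infty$ |

Below these widths, the estimate says that no individual is affected, although every individual is.

## 5 Discussion

**Limitations.** Our results concern squared loss and dropout in one layer. The matching upper and lower bounds require Gaussian features, and for non-linear features we prove only a lower bound on the width. The thresholds are asymptotic and separate slowly: at $\epsilon=10^{-3}$, the three formulas are still within a factor of two of one another. Proposition 3 rules out local search inside the Rashomon set, not every efficient algorithm. Finally, Gaussian dropout has full support in a linear model, so our bounds do not apply to it.

**Future directions.** First, it would be useful to know whether Proposition 2 holds with the same constant for non-Gaussian features. Second, we do not know whether a polynomial-time algorithm can find useful masks when $d_*\ll d\ll n\epsilon^{-1/4}$. Third, dropout before a non-linearity need not satisfy the shrinkage identity used here, so it may behave differently.

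## Appendix A Omitted proofs

We use the following standard facts (see Vershynin, 2018, for the first two).

- If an $N\times k$ matrix has independent standard Gaussian entries, its singular values lie in $\sqrt N\pm(\sqrt k+t)$ with probability at least $1-2e^{-t^2/2}$. For i.i.d. centered sub-Gaussian entries of unit variance, the same holds with $C(\sqrt k+t)$.
- For a standard Gaussian matrix $G$ with $m$ rows, Chevet's inequality and Gaussian concentration give $\|G\,\mathrm{diag}(w)\|\le C(\|w\|+\sqrt m\|w\|_\infty)$ with probability at least $1-e^{-m}$.
- $\Pr\{\chi_m^2\le t\}\le(et/m)^{m/2}$ and $\mathbb E\chi_k\ge k/\sqrt{k+1}$.

### A.1 Useful lemmas

We work in the setting of Section 3.3. Put $m=n-1$ and $\hat y=y/\sqrt n$, and let $Q\in\mathbb R^{m\times n}$ have orthonormal rows spanning $y^\perp$. Define
$$A=QX,\qquad\omega=\|w^*\|,\qquad u=w^*/\omega,\qquad q(S)=\sum_{j\in S}u_j^2,$$
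$$\zeta=(\epsilon\gamma^4)^{1/3},\qquad\kappa=\tfrac32\eta^{2/3}.$$
The residual of the model $s(w^*-w_S)$ is $\Delta=sX(w^*-w_S)-y$. We call the model *accepted* if $\|\Delta\|^2\le n\epsilon$. Since $|\hat y_i|=n^{-1/2}$, an accepted model satisfies
$$|\Delta_i-\langle Qe_i,Q\Delta\rangle|\le\sqrt\epsilon. \tag{A.1}$$

The first lemma separates shrinkage from noise and removes the dependence between weights and features.

**Lemma 1.** *(i) With high probability $0.9\le\gamma\omega^2\le3$, and $\gamma\omega^2\to1$ in probability if $\gamma\to\infty$. With high probability there is also $f\perp y$ with $\|f\|\le C\gamma^{-1/2}$ such that, for all $S$ and $s$,*
$$Q\Delta=-sAw_S,\qquad\langle\hat y+f,\Delta\rangle=\sqrt n\,\big(s(1-q(S))-1\big). \tag{A.2}$$

*(ii) Consider the surrogate model*
$$u=g/\|g\|,\qquad A=G(I-uu^\top),\qquad\omega^2\sim n/\chi^2_{d-n+1},$$
*where $g\in\mathbb R^d$ and $G\in\mathbb R^{m\times d}$ are standard Gaussian and $g,G,\omega$ are independent. An event about $(A,u,\omega)$ with surrogate probability $\delta$ has true probability at most $\sqrt{2\delta}$.*

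*Proof.* The vector $x_0=X^\top\hat y$ is standard Gaussian and independent of $A$. If $\Pi$ projects onto $\ker A$, then $w^*=\sqrt n\,\Pi x_0/\|\Pi x_0\|^2$. Hence $\omega^2\sim n/\chi^2_{d-n+1}$ is independent of $(A,u)$, which gives the claims about $\omega$.

The first identity in (A.2) follows from $Aw^*=0$. For the second, let $K=XX^\top$. Since $y^\top K^{-1}y=\omega^2$, we can write $K^{-1}y=\frac{\omega^2}{\sqrt n}(\hat y+f)$ with $f\perp y$. With high probability the eigenvalues of $K$ lie in $d(1\pm1.1\gamma^{-1/2})^2$, so $\|f\|\le C\gamma^{-1/2}$. Now apply $\langle K^{-1}y,Xv\rangle=\langle w^*,v\rangle$ to $v=s(w^*-w_S)-w^*$.

For (ii), both laws of $(A,u)$ satisfy $Au=0$ and are invariant under rotations of $\mathbb R^d$. Rotations act transitively on such pairs with a given $AA^\top$, so each law is determined by the law of $AA^\top$. This matrix is Wishart with $d$ degrees of freedom in the true model and $d-1$ in the surrogate. The density ratio is therefore proportional to $\det(AA^\top)^{1/2}$.

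Under the surrogate, $\det(AA^\top)^{1/2}$ is a product of independent variables $\chi_k$ with $d-n+1\le k\le d-1$. The density ratio thus has second moment at most
$$\prod_k\frac{k+1}k=\frac d{d-n+1}\le2 .$$
Cauchy–Schwarz completes the proof. ∎

From now on, we prove statements about $(A,u,\omega)$ in the surrogate model. There, $\|u\|_\infty^2\le3\log d/d$ and $\|Gu\|\le2\sqrt n$ with high probability.

The second lemma counts masks. Let $N(q)$ be the number of sets $S$ with $q(S)\le q$.

**Lemma 2.** *If $dq_0^{1/3}\to\infty$, then with high probability $\log N(q)\le(1+o(1))\,\kappa dq^{1/3}$, uniformly over $q\ge q_0$.*

*Proof.* For $\theta>0$,
$$\log N(q)\le\theta q\|g\|^2+Y_\theta,\qquad Y_\theta=\sum_j\log(1+e^{-\theta g_j^2}).$$
Bounding the Gaussian density by its maximum gives
$$\mathbb EY_\theta\le\frac d{\sqrt{2\pi\theta}}\int_{\mathbb R}\log(1+e^{-x^2})\,dx=\frac{d\eta}{\sqrt{2\theta}} .$$
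The summands lie in $[0,1]$, so the variance obeys the same bound. The choice $\theta=\eta^{2/3}/(2q^{2/3})$ gives $\theta qd+d\eta/\sqrt{2\theta}=\kappa dq^{1/3}$.

Fix $a>0$ and apply Chebyshev's inequality, with relative error $a$, at the points $q=q_0(1+a)^k$. The failure probabilities sum to $O_a(1/(dq_0^{1/3}))$. Monotonicity of $N$ covers the intermediate values, and $a$ is arbitrary. ∎

The third lemma exhibits a gap among the accepted masks. Call $S$ *light* if $\gamma q(S)^{1/3}\le50\zeta$, or equivalently $q(S)\le50^3\epsilon\gamma$.

**Lemma 3.** *Suppose that $\zeta\to0$, and fix $a\in(0,1)$. With high probability, every accepted model $s(w^*-w_S)$ satisfies the following.*

*(i) If $S$ is light, then $\|\Delta\|_\infty\le C\sqrt{\zeta n\epsilon}$.*

*(ii) If $S$ is not light, then both $\kappa\gamma q(S)^{1/3}$ and $\gamma\log2$ exceed $(1-a)\frac32\log(1/\zeta)$.*

*Proof.* Write $q=q(S)$, and note that $\zeta\ge n^{-1/3}$. By (A.2), acceptance implies $s(1-q)\in[\frac12,\frac32]$. Moreover,
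$$Aw_S=\omega Gv_S,\qquad\text{where } v_S=w_S/\omega-qu\ \text{ and }\ \|v_S\|^2=q(1-q).$$

For (i), a light set has $q\to0$, so $s\le2$. Given $g$ and $\omega$, the variable $\omega\langle Qe_i,Gv_S\rangle$ is centered Gaussian with variance at most $\omega^2q\le C\epsilon$. By Lemma 2, there are at most $ne^{Cn\zeta}\le e^{C'n\zeta}$ pairs $(i,S)$ with $S$ light. A union bound and (A.1) give (i).

For (ii), we have $s^2\omega^2q(1-q)\ge q/(5\gamma)$. Acceptance for any $s$ therefore requires
$$\|Gv_S\|^2/\|v_S\|^2\le5n\epsilon\gamma/q .$$
Given $g$, the left side is $\chi_m^2$. With $x(S)=\gamma q^{1/3}$, this event has probability at most
$$(14\epsilon\gamma/q)^{m/2}=\big(14\zeta^3/x(S)^3\big)^{m/2}. \tag{A.3}$$

Put $x_*=(1-a)\frac3{2\kappa}\log(1/\zeta)$. Cover $(50\zeta,x_*]$ by $O(\log n)$ intervals $(x/2,x]$ with $50\zeta\le x\le x_*$. By Lemma 2 and (A.3), the conditional probability that some accepted set has $x(S)\in(x/2,x]$ is at most $e^{nF(x)}$, where
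$$F(x)=(1+o(1))\kappa x-\frac{3m}{2n}\log\frac x{5\zeta}.$$
The function $F$ is convex, and for large $n$ it is at most $-1$ at both $50\zeta$ and $x_*$. Hence, with high probability, every accepted set that is not light has $x(S)>x_*$. This is the first bound.

Such sets have $x(S)>1$. By (A.3), one of them is accepted with probability at most $2^d(14\zeta^3)^{m/2}$. This tends to zero if $\gamma\log2\le(1-a)\frac32\log(1/\zeta)$, which gives the second bound. ∎

The fourth lemma shows that the count is sharp: enough entropy guarantees a mask near a prescribed target. Let $h$ be the binary entropy function.

**Lemma 4.** *Let $\gamma\ge c\ell$, and let $t\in\mathbb R^m$ be deterministic with $\|t\|\le\sqrt{n\epsilon}$. Let $p\in[0,\frac12]^d$ be a function of $g$, with support $J$. Put*
$$b_j=p_j|w_j^*|,\qquad\bar q=\sum_jp_ju_j^2,\qquad H=\sum_jh(p_j).$$
*Suppose that, for a fixed $a>0$, the following hold with high probability:*

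- *(P1) $\sqrt n\,\|b\|+\sqrt{n\epsilon}=o(\|b\|_1)$;*
- *(P2) $n\sum_{j\in J}u_j^4=o(\bar q^2)$;*
- *(P3) $H\asymp d\bar q^{1/3}$ and $|J|+n\ell=O(H)$;*
- *(P4) $H\ge(1+a)\frac n2\log\frac{\bar q}{\gamma\epsilon}$.*

*Then with high probability some $S$ satisfies $q(S)=(1+o(1))\bar q$ and $\|Aw_S-t\|=o(\sqrt{n\epsilon})$.*

*Proof.* Condition on $g$ and $\omega$. We first adjust the drop probabilities so that the mean perturbation is close to $t$, and then round them to a mask.

**Step 1: steering the mean.** Let $B=\sqrt{2/\pi}\,\|b\|_1$, and let $G_j,A_j$ denote columns. Symmetrization and contraction give
$$\mathbb E\sup_{\|v\|=1}\Big|\sum_jb_j|\langle G_j,v\rangle|-B\Big|\le4\sqrt n\,\|b\| .$$
Replacing $G_j$ by $A_j=G_j-u_jGu$ changes the sum by at most $\|b\|\|Gu\|$. By (P1), there is a deterministic $\nu\to0$ such that, with high probability,
$$(1-\nu)B\le\sum_jb_j|\langle A_j,v\rangle|\le(1+\nu)B\quad\text{for all unit }v. \tag{A.4}$$

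Set $p^0=p$ and $t_k=t-A(w^*\circ p^k)$. Define $p^{k+1}$ by
$$w^*\circ p^{k+1}=w^*\circ p^k+\frac{\|t_k\|}B\;b\circ\mathrm{sign}(A^\top t_k).$$
By (A.4), the vector $A(b\circ\mathrm{sign}(A^\top t_k))$ has norm at most $(1+\nu)B$. Its inner product with $t_k$ is at least $(1-\nu)B\|t_k\|$. Hence
$$\|t_{k+1}\|^2\le\big(1-2(1-\nu)+(1+\nu)^2\big)\|t_k\|^2\le5\nu\|t_k\|^2 .$$

With high probability $\|t_0\|\le\sqrt{n\epsilon}+2\sqrt n\|b\|$, which is both $o(B)$ and $O(\sqrt n)$. After $k_0=\lceil2\ell/\log(1/(5\nu))\rceil=o(\ell)$ steps, we have
$$\|t_{k_0}\|=O(\epsilon\sqrt n)=o(\sqrt{n\epsilon}).$$
Put $p'=p^{k_0}$. Since $\sum_k\|t_k\|/B=o(1)$, we have $p_j'=(1+o(1))p_j$ uniformly in $j$.

**Step 2: conditioning.** Let
$$V=\mathrm{span}(u,\,w^*\circ p^0,\dots,w^*\circ p^{k_0}),\qquad U=\mathrm{span}(t,t_0,\dots,t_{k_0}).$$
Reveal $Gu$ and $G^\top t$. Then reveal $G(w^*\circ p^k)$ and $G^\top t_k$ in the order in which they arise. Each query is determined by the previous answers.

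Orthogonal projections of a Gaussian matrix are independent. By induction over the queries, the block $P_{U^\perp}GP_{V^\perp}$ keeps the law of the corresponding block of a fresh Gaussian matrix. We may therefore write it as $P_{U^\perp}G'P_{V^\perp}$, where $G'$ is standard Gaussian and independent of the answers.

The answers determine $p'$ and $P_UA$. Since $AV\subseteq U$ and $u\in V$, we have $P_{U^\perp}A=P_{U^\perp}G'P_{V^\perp}$. With high probability $\|G'P_V\|\le2\sqrt n$, and then, for every $\xi$,
$$\|A\xi\|\le\|G'\xi\|+\|P_UA\xi\|+2\sqrt n\,\|P_V\xi\|. \tag{A.5}$$

**Step 3: typical masks.** Let $\mathsf P$ include each $j$ in $S$ independently with probability $p_j'$. Put
$$\xi=w_S-w^*\circ p',\qquad\sigma^2=\mathbb E_{\mathsf P}\|\xi\|^2 .$$
Then $Aw_S-t=A\xi-t_{k_0}$ and $\frac13\omega^2\bar q\le\sigma^2\le(1+o(1))\omega^2\bar q$.

The Chevet bound gives $\|A\,\mathrm{diag}(w^*)\|^2\le C(\omega^2+n\|w^*\|_\infty^2)$ with high probability. Since $U$ and $V$ have dimension $O(k_0)$,
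$$\mathbb E_{\mathsf P}\big[\|P_UA\xi\|^2+n\|P_V\xi\|^2\big]\le Ck_0\Big(\frac1\gamma+\frac{\log d}{\gamma^2}\Big)=o\Big(1+\frac{\log n}\ell\Big)=o(n\epsilon).$$
Here we used $k_0=o(\gamma)$, $\gamma\ge c\ell$, and $\log n/\ell\le1+\log(n\epsilon)\le n\epsilon$.

The variances of $q(S)$ and $\|\xi\|^2/\omega^2$ are at most $\sum_{j\in J}u_j^4$. The variable $-\log\mathsf P(S)$ has variance $O(|J|)$, and its mean is at least $(1-o(1))H$ by concavity of $h$. Markov's and Chebyshev's inequalities, with (P2) and (P3), now give a family $T$ that is determined by the answers, has $\mathsf P(T)\to1$, and on which
$$\|P_UA\xi\|^2+n\|P_V\xi\|^2=o(n\epsilon),\qquad q(S)=(1+o(1))\bar q,$$
$$\|\xi\|^2=(1+o(1))\sigma^2,\qquad\mathsf P(S)\le e^{-(1-o(1))H}.$$
By (A.5), it remains to find $S\in T$ with $\|G'\xi\|^2=o(n\epsilon)$.

**Step 4: the second moment.** Let $\delta^2=\epsilon/\ell^2$ and
$$Z=\sum_{S\in T}\mathsf P(S)\Big(1+\frac{\|\xi\|^2}{\delta^2}\Big)^{m/2}\exp\Big(-\frac{\|G'\xi\|^2}{2\delta^2}\Big).$$
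Gaussian integration over $G'$ gives $\mathbb EZ=\mathsf P(T)$ and
$$\mathbb EZ^2=\sum_{S,S'\in T}\mathsf P(S)\mathsf P(S')(1-r^2)^{-m/2},\qquad r=\frac{\langle\xi,\xi'\rangle}{\sqrt{(\delta^2+\|\xi\|^2)(\delta^2+\|\xi'\|^2)}} .$$
Fix a small $\alpha>0$ and split the sum into two parts.

*Pairs with $|r|\le1-\alpha$.* Here $(1-r^2)^{-m/2}\le\exp(n\langle\xi,\xi'\rangle^2/(\alpha\sigma^4))$. Under $\mathsf P\otimes\mathsf P$, Hoeffding's lemma shows that $\langle\xi,\xi'\rangle$ is centered sub-Gaussian with variance proxy at most $\omega^4\sum_{j\in J}u_j^4$. This is $o(\sigma^4/n)$ by (P2). These pairs therefore contribute at most $1+o(1)$.

*Pairs with $|r|>1-\alpha$.* Here $\xi'$ lies within distance $\sqrt{3\alpha}\,\sigma$ of $\xi$ or $-\xi$. Two masks $S',S''$ in the same such ball satisfy $q(S'\triangle S'')\le13\alpha\bar q$. By Lemma 2 and (P3), each $S$ has at most
$$2N(13\alpha\bar q)\le e^{C\alpha^{1/3}H}$$
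partners $S'$. Furthermore, (P3) and (P4) give
$$(1-r^2)^{-m/2}\le(1+2\sigma^2/\delta^2)^{n/2}\le\exp\Big(\frac H{1+a}+o(H)\Big).$$
These pairs contribute at most $\exp\big((C\alpha^{1/3}-\frac a{1+a}+o(1))H\big)$, which tends to zero for small enough $\alpha$.

Thus $Z\to1$ in probability. When $Z\ge\frac12$, some $S\in T$ satisfies
$$\|G'\xi\|^2\le\delta^2\big(n\log(1+2\sigma^2/\delta^2)+2\big)=O(n\epsilon/\ell).$$
This proves the lemma. ∎

### A.2 Proof of Proposition 1

Let $\Sigma=X^\top X$ and $E=n\epsilon/\tau^2$. A set $S$ gives a model in $\mathcal R$ exactly when $\|Xw_S\|^2\le n\epsilon$.

The coordinates of $w^*$ in $S$ are Gaussian with covariance $\tau^2(\Sigma^{-1})_{SS}$, and $\Sigma_{SS}\succeq((\Sigma^{-1})_{SS})^{-1}$. Hence $\|Xw_S\|^2/\tau^2$ is at least a noncentral $\chi^2_{|S|}$ variable. For $\theta>0$, the Chernoff bound gives
$$\mathbb E|\mathcal M|\le\sum_Se^{\theta E}(1+2\theta)^{-|S|/2}\le\exp\big(\theta E+d/\sqrt{2\theta}\big).$$
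Taking $\theta=\frac12(d/E)^{2/3}$ yields $\log\mathbb E|\mathcal M|\le\frac32(d^2E)^{1/3}$.

Given the labels, each model in $\mathcal M$ changes the prediction at $x$ by a centered Gaussian of variance at most $\epsilon$. The Gaussian maximal inequality and Jensen's inequality give
$$\mathbb E\,\mathrm{VPR}_{\mathcal M}(x)\le2\sqrt{3\epsilon}\,(d^2E)^{1/6}.$$
On the other hand, $\mathrm{VPR}_{\mathcal R}(x)=2\sqrt{n\epsilon\,x^\top\Sigma^{-1}x}$ has the law of $2\sqrt\epsilon\,\chi_d$. Its mean is at least $\sqrt{2\epsilon d}$, and the result follows. ∎

### A.3 Proof of Proposition 2

The definition of $d_*$ can be written as
$$\kappa\,d_*\,\epsilon^{1/6}=n\ell/6. \tag{A.6}$$

**Upper bound.** We may assume $\beta<\infty$. Then $\zeta\le\epsilon^{1/9-o(1)}$, so Lemma 3 applies. Light sets have $\|\Delta\|_\infty\le C\sqrt{\zeta n\epsilon}$, and $\sqrt\zeta=\epsilon^{1/6}\gamma^{2/3}\to0$.

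By Lemma 3(ii) and (A.6), every other accepted set satisfies
$$q(S)\ge(1-a-o(1))^3\,(d_*/d)^3\sqrt\epsilon .$$
With $s=1$, identity (A.2) gives $q(S)\le C\sqrt\epsilon$. Hence no such set exists when $\beta=0$.

When $\beta>0$, we have $\gamma\to\infty$ and $\|f\|\to0$. Then (A.2) gives
$$|\langle\hat y,\Delta\rangle|\ge\big((1-a)^3\beta^{-3}-o(1)\big)\sqrt{n\epsilon}.$$
For $\beta<1$ and small $a$, this contradicts acceptance, so all accepted sets are light. For $\beta\ge1$, it implies
$$\|Q\Delta\|^2\le n\epsilon\big(1-(1-a)^6\beta^{-6}+o(1)\big).$$
By (A.1), and since $a$ is arbitrary, the claimed limit bounds $\|\Delta\|_\infty/\sqrt{n\epsilon}$ up to $o(1)$, uniformly over $\mathcal M$.

**Lower bound.** Let $\beta>1$. Fix $\vartheta\in(1/\beta,1)$ and $0<\mu<\sqrt{1-\vartheta^6}$. For a large constant $\Lambda$, put
$$\theta=\frac{\eta^{2/3}}{2\vartheta^2\epsilon^{1/3}},\qquad p_j=\frac{\mathbf 1\{\theta g_j^2\le\Lambda^2\}}{1+e^{\theta g_j^2}},\qquad M=\frac d{\sqrt{2\pi\theta}} .$$
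Here $\theta\to\infty$ and $M\asymp d\epsilon^{1/6}\ge cn\ell$. For a bounded, compactly supported $\psi\ge0$ with positive integral, Chebyshev's inequality gives $\sum_j\psi(\sqrt\theta g_j)=(1+o(1))M\int\psi$ with high probability. Series expansion gives
$$\int_{\mathbb R}\frac{x^2\,dx}{1+e^{x^2}}=\frac{\sqrt\pi}2\,\eta,\qquad\int_{\mathbb R}h\Big(\frac1{1+e^{x^2}}\Big)dx=\frac{3\sqrt\pi}2\,\eta .$$
Consequently
$$\bar q=(1-a_1+o(1))\,\vartheta^3\sqrt\epsilon,\qquad H=(1-a_2+o(1))\,\kappa\vartheta d\epsilon^{1/6},$$
where $a_1,a_2>0$ tend to zero as $\Lambda\to\infty$. In the same way,
$$|J|\asymp M,\qquad\|b\|_1\asymp\sqrt n\,\epsilon^{1/3},\qquad\|b\|\asymp\|b\|_1/\sqrt M,\qquad\sum_{j\in J}u_j^4\asymp\bar q^2/M .$$
These estimates give (P1)–(P3).

For large $n$ we have $\gamma\ge\epsilon^{-1/6}$, so $\frac n2\log\frac{\bar q}{\gamma\epsilon}\le n\ell/6$. By (A.6) and $\vartheta\beta>1$, condition (P4) holds for large $\Lambda$.

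Apply Lemma 4 with $t=\pm\mu\sqrt{n\epsilon}\,Qe_i/\|Qe_i\|$. By (A.2) and $\|f\|\to0$, the resulting model satisfies
$$\|\Delta\|^2\le(\mu^2+\vartheta^6+o(1))\,n\epsilon<n\epsilon .$$
It is accepted, and (A.1) gives $\Delta_i=\mp(\mu+o(1))\sqrt{n\epsilon}$. Both signs are attained, so $\rho_i(\mathcal M)\ge\mu-o(1)$. Finally, let $\vartheta\downarrow1/\beta$ and $\mu\uparrow\sqrt{1-\vartheta^6}$. ∎

### A.4 Proof of Proposition 3

**(i)** Here $\zeta\to0$ and $\gamma\le n^{1/4}$. One step changes $q(S)$ by at most $3n^{1/3}\log d/d$, which is at most $\gamma^{-3}$ for large $n$. Light sets have $q(S)=o(\gamma^{-3})$. By Lemma 3(ii), all other accepted sets have $q(S)\gg\gamma^{-3}$. A path from $S=\emptyset$ therefore visits only light sets, and Lemma 3(i) applies.

**(ii)** Fix $\mu\in(0,1)$. Let $v=\pm Qe_i/\|Qe_i\|$ and $z=G^\top v$, and define
$$S=\{j:\ g_j^2\le2\pi\mu\sqrt\epsilon,\ \ g_jz_j>0\}.$$
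Since $d\epsilon^{1/4}\to\infty$, Chebyshev's inequality gives, with high probability,
$$\sum_{j\in S}g_jz_j=(1+o(1))\mu d\sqrt\epsilon,\qquad q(S)=O(\epsilon^{3/4}).$$

Drop the elements of $S$ one at a time in index order, giving sets $S_k$. The quantity $\langle v,Gw_{S_k}\rangle$ increases from $0$ to $(\mu+o(1))\sqrt{n\epsilon}$.

Given $(g,z,\omega)$, the component of $Gw_{S_k}$ orthogonal to $v$ is a martingale. Its final second moment is at most
$$n\omega^2q(S)=O(n\epsilon^{3/4}/\gamma)=o(n\epsilon).$$
By Doob's inequality, its norm stays $o(\sqrt{n\epsilon})$ along the path. The correction $Aw_{S_k}-Gw_{S_k}=-\omega q(S_k)Gu$ is also $o(\sqrt{n\epsilon})$. By (A.2), so is $\langle\hat y,\Delta\rangle$.

All models on the path are thus accepted, and the last has $\Delta_i=\mp(\mu+o(1))\sqrt{n\epsilon}$. Let $\mu\uparrow1$. ∎

### A.5 Proof of Proposition 4

If $\beta<1$, then $\zeta=\epsilon^{1/3-o(1)}$. Hence $\frac32\log(1/\zeta)=(\frac12-o(1))\ell$, whereas $\gamma\log2\le(\beta+o(1))\ell/2$. By Lemma 3(ii) with small $a$, every accepted set is light, and Lemma 3(i) applies.

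If $\beta>1$, take $p_j=\frac12$ for all $j$. Then
$$\bar q=\tfrac12,\qquad H=d\log2,\qquad\|b\|_1\asymp\sqrt n,\qquad\|b\|\asymp\gamma^{-1/2},\qquad\sum_ju_j^4\asymp1/d,$$
so (P1)–(P4) hold. For $\mu\in(0,1)$, apply Lemma 4 with $t=\pm\frac\mu2\sqrt{n\epsilon}\,Qe_i/\|Qe_i\|$, and set $s=1/(1-q(S))=2+o(1)$.

By (A.2), $\langle\hat y+f,\Delta\rangle=0$ and $Q\Delta=-2t+o(\sqrt{n\epsilon})$. The model is therefore accepted, with $\Delta_i=\mp(\mu+o(1))\sqrt{n\epsilon}$. Let $\mu\uparrow1$. ∎

### A.6 Proof of Proposition 5

**(i)** For an accepted set $S$, the residual is $\Delta=-\Phi w_S$, and
$$\|w_S\|^2=\langle w^*,w_S\rangle=\langle(\Phi\Phi^\top)^{-1}y,\Phi w_S\rangle\le n\sqrt\epsilon/\lambda .$$
Hence $|S|<k$. Since $\Delta$ lies in the range of $P_S$, we have $|\Delta_i|\le\|P_Se_i\|\sqrt{n\epsilon}$.

**(ii)** The entries of $\Phi$ are i.i.d., centered and sub-Gaussian, and we may scale them to have unit variance. Constants below depend on $\phi$. Put $k=\lceil n/\ell^{3/2}\rceil$, so that $k\log(ed/k)=o(n)$.

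Union bounds show that, with high probability and for all $|S|\le k$, the column submatrix $\Phi_S$ has smallest singular value at least $\sqrt n/2$. They also give
$$\max_i\sum_{j\in S}\Phi_{ij}^2\le C\big(k\log(ed/k)+\log n\big)=o(n).$$
Thus $\max_{i,|S|<k}\|P_Se_i\|\to0$. It remains to verify the hypotheses of (i).

Let $\Phi_j$ be column $j$, and let $K_j=\Phi\Phi^\top-\Phi_j\Phi_j^\top$. For large $C_\phi$, outside an event of probability $Ce^{-cn}$, the eigenvalues of $K_j$ lie in $[0.9d,1.1d]$ and $\|\Phi_j\|^2\le2n$. In particular, we may take $\lambda=0.9d$.

The Sherman–Morrison formula gives
$$w_j^*=\frac{\langle v,\Phi_j\rangle}{d\,(1+\Phi_j^\top K_j^{-1}\Phi_j)},\qquad v=dK_j^{-1}y .$$
The denominator is at most $2d$. The vector $v$ is independent of $\Phi_j$ and satisfies $\|v-y\|\le\sqrt n/9$, so at least $n/2$ of its coordinates have magnitude at least $\frac12$.

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). It states that if at least $N$ of the independent variables $\xi_i$ satisfy $\sup_x\Pr\{|\xi_i-x|\le r\}\le1-c$, then
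$$\Pr\Big\{\Big|\sum_i\xi_i\Big|\le R\Big\}\le\frac{CR}{r\sqrt{cN}}\qquad\text{for all }R\ge r .$$
Applied to $\xi_i=v_i\Phi_{ij}$, it gives, for every $t>0$,
$$\Pr\{|w_j^*|\le t\sqrt n/d\}\le C(t+n^{-1/2}).$$

Take $t=k/(d\sqrt\ell)$. Since $d\le n^{7/6}$, the expected number of such weights is $O(k/\sqrt\ell+d/\sqrt n)=o(k)$. With high probability, the $k$ smallest squared weights therefore sum to at least
$$\frac k2\cdot\frac{t^2n}{d^2}=\frac n{2\ell d}\Big(\frac kd\Big)^3\ge\frac{\sqrt\ell}2\cdot\frac{n\sqrt\epsilon}d .$$
For small $\epsilon$ this exceeds $n\sqrt\epsilon/\lambda$, and (i) applies. ∎

### A.7 Proof of Proposition 6

The residuals of $\mathcal R$ fill the ball of radius $\sqrt2$. In particular, $\Delta=-\sqrt2\,y_ie_i$ changes decision $i$, so the true ambiguity is $1$.

By passing to subsequences, we may assume that the relevant width ratio converges. The upper bounds in A.3–A.5 hold for all samples simultaneously, and the lower bounds attain both signs of $\Delta_i$. Let $\rho$ be the limiting recovered fraction. If $\sqrt2\rho<1$, then with high probability no decision changes. If $\sqrt2\rho>1$, then each decision changes with probability tending to one. This probability is the same for all samples by symmetry, so the ambiguity tends to $1$.

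For $\mathcal M$, the condition $2(1-\beta^{-6})>1$ means $\beta>2^{1/6}$, and
$$2^{1/6}d_*=(1+o(1))\,\frac{n^{7/6}\log n}{9\eta^{2/3}} .$$
The other two rows follow from Propositions 3 and 4. ∎
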